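\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\e{\varepsilon}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\T{\mathcal{T}}
\newcommand\K{\mathcal{K}}
\newcommand\Risk{\mathcal{R}}
\newcommand\one{\mathbf{1}}
\newcommand\rG{\rho_{\mathrm G}}
\newcommand\rb{\rho_{\mathrm{bulk}}}
\newcommand\re{\rho_{\mathrm{edge}}}
\newcommand\rk{\psi_{\mathrm{rank}}}
\newcommand\vol{\operatorname{vol}}
\newcommand\sgn{\operatorname{sign}}

\title{The detection boundary for a sparse aligned changepoint\\ under unknown, non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing whether a few rows of a noisy $p\times n$ matrix change their location at a common time. Xiang and Gao found the detection boundary for standard Gaussian noise. In the same asymptotic regime, we find it for non-Gaussian noise, and we attain it with one rank test that knows neither the noise law, the sparsity nor the signal strength. The boundary is the larger of two radii. The \emph{bulk} radius depends on the noise only through its Fisher information. We obtain it, with its exact constant, for every positive density of finite Fisher information, with no moment assumption. The \emph{edge} radius has no effect on the Gaussian phase diagram. It comes from changes within $O(\log p)$ steps of either end, and it can matter only if $O(\sqrt p)$ rows change. We give its exact constant for Gaussian-type, lighter and Weibull-type tails, and its exponent for polynomial tails.
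\end{abstract}

\section{Introduction}

Tests for a change in a single sequence go back to \cite{page}. Today many sequences are often recorded together, and a change may affect only a few of them. The sharp theory for this problem assumes Gaussian noise, which is doubtful in two of its standard applications.
\begin{enumerate}
\item \emph{Genetics.} Copy number studies look for a shift in intensity shared by a small group of individuals. Faulty probes produce isolated outliers.
\item \emph{Neuroscience.} Imaging studies look for a simultaneous change in a small set of voxels. Scanner artifacts produce spikes, and the noise level varies between voxels.
\end{enumerate}
We ask how the limits of detection depend on the noise law, and whether they can be reached when that law is unknown.

We observe $X=\theta+E\in\R^{p\times n}$, where the entries of $E$ are independent with density $f$. The hypotheses are
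\begin{align*}
&H_0:\ \text{every row of $\theta$ is constant},\\
&H_1:\ \text{at least $s$ rows jump at a common time $t^*$, each by at least } \rho\sqrt{\tfrac{n}{t^*(n-t^*)}}.
\end{align*}
We write $k=1$ when the direction of the jumps is known and $k=2$ when it is not. We use the calibration of \cite{xg}: as $p\to\infty$,
\begin{equation}\label{cal}
\log\log\log n\sim a\log p,\qquad s\sim p^{1-\beta},\qquad a>0,\quad 0<\beta<1.
\end{equation}
Put $L=\log\log n=p^{a+o(1)}$, and define the Gaussian radius by
\begin{equation}\label{rG}
\rG^2=\begin{cases}
\log(1+2Lp^{2\beta-1}) & a<1-4\beta/3,\ k=1,\\
\operatorname{arccosh}(1+2Lp^{2\beta-1}) & a<1-4\beta/3,\ k=2,\\
2(\sqrt{1-a}-\sqrt{1-a-\beta})^2\log p & 1-4\beta/3\le a<1-\beta,\\
2\beta\log p+2Lp^{\beta-1} & a\ge1-\beta.
\end{cases}
\end{equation}
This is the boundary of \cite{xg} with its subpolynomial factors filled in. Our main result is that, for noise with Fisher information $J$, the detection boundary is
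\begin{equation}\label{main}
\rho^*=\rb\vee\re,\qquad \rb=\rG/\sqrt J.
\end{equation}
For $\beta<1/2$ we have $\re=0$, whatever the tails of $f$. For $\beta>1/2$,
\begin{equation}\label{edge}
\re=\begin{cases}
\{r_f(\beta)\log p\}^{1/2} & \text{Gaussian-type or lighter tails},\\
\{r_\gamma(\beta)\kappa^{-1}\log p\}^{1/\gamma} & -\log f(x)\sim\kappa|x|^\gamma,\ 0<\gamma<2,\\
p^{(2\beta-1)/\nu+o(1)} & -\log f(x)\sim(\nu+1)\log|x|.
\end{cases}
\end{equation}
The constants $r_f$ and $r_\gamma$ are given in Section \ref{sec:main}. Below the boundary the minimax error tends to one, even if $f$ is known. Above it, a single test based on the ranks within rows has error tending to zero.

\subsection{Related literature in changepoint detection}

For Gaussian noise and Euclidean separation, \cite{eh} studied the detection boundary. \cite{lgs} found the minimax rate for all $(p,n,s)$, and the sharp constant in a dense regime. The sharp constant for one Gaussian sequence is in \cite{vflr}. For coordinatewise signals, the closest works are \cite{cw}, \cite{hu} and \cite{xg}. \cite{reale} recently obtained sharp results for dating a change in a Gaussian panel.

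The closest work on heavy tails is \cite{li}. It gives minimax rates under Euclidean separation over classes of noise laws, up to iterated logarithmic factors. Under \eqref{cal}, a power of $\log\log n$ is a power of $p$, so these rates do not determine the boundary. Our results concern each individual noise law.

\subsubsection{Organization of the paper}
Section \ref{sec:main} states the theorems and Section \ref{sec:conn} compares them with earlier results. Section \ref{sec:over} defines the test and outlines the lower bounds. Complete proofs are in the appendices.

\subsubsection{Notation}
$F$ is the distribution function of $f$, $\bar F=1-F$, and $f_\Delta=f(\cdot-\Delta)$. The letter $Z$ denotes a standard normal variable. The Kolmogorov distance between two laws is the largest difference between their distribution functions. We write $\langle y\rangle=y$ if $k=1$ and $\langle y\rangle=|y|$ if $k=2$. Positive constants $c,C$ may change between lines and may depend on any quantity held fixed as $p\to\infty$.

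\section{Main results}\label{sec:main}

Throughout, $f$ is a fixed density that is positive and locally absolutely continuous, with
\[
J=\int (f')^2/f<\infty .
\]
In particular $\sup f\le\|f'\|_1\le\sqrt J$.

Let $\Theta_0$ be the set of matrices with constant rows. Let $\Theta_k(\rho,s,m)$ be the set of matrices
\[
\theta_{jt}=\mu_j+\Delta_j\one\{t\le t^*\},\qquad \mu_j\in\R,\quad m\le t^*\le n-m,
\]
for which $S=\{j:\Delta_j\ne0\}$ has at least $s$ elements and
\[
w_*|\Delta_j|\ge\rho\quad\text{for all }j\in S,\qquad w_*=\sqrt{t^*(n-t^*)/n}.
\]
For $k=1$ we also require $\Delta_j\ge0$. With $m=1$ these are the alternatives of \cite{xg}.\footnote{Their displayed definition has $|S|\le s$. Their proofs use $|S|\ge s$, which is needed to separate the hypotheses.} The error of a test $\psi$ and the minimax error are
\[
\Risk(\psi,\rho,m)=\sup_{\Theta_0}\E_\theta\psi+\sup_{\Theta_k(\rho,s,m)}\E_\theta(1-\psi),
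\qquad \Risk(\rho,m)=\inf_\psi\Risk(\psi,\rho,m).
\]
The infimum includes tests that know $f$, $s$ and $\rho$. The test $\rk$, defined in Section \ref{sec:test}, depends only on $(p,n,k)$ and on the ranks within each row.

\subsection{The bulk boundary}

The first theorem makes no assumption on the tails.

\begin{thm}\label{t1}
Assume \eqref{cal}, and fix $k\in\{1,2\}$ and $\eta\in(0,1)$. Let $1\le m\le\log n$. If $\beta\ge1/2$, assume also that $m/\log p\to\infty$.
\begin{enumerate}
\item (Lower Bound) If $\rho\le(1-\eta)\rb$, then $\Risk(\rho,m)\to1$.
\item (Upper Bound) If $\rho\ge(1+\eta)\rb$, then $\Risk(\rk,\rho,m)\to0$.
\end{enumerate}
\end{thm}

For $\beta<1/2$ we may take $m=1$, so the theorem settles the unrestricted problem. For example, standard Cauchy noise has $J=1/2$ and boundary $\sqrt2\,\rG$. A law of unit variance has $J\ge1$, with equality only if it is Gaussian. Every other such law therefore has a strictly smaller bulk radius.

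\subsection{The edge boundary}

For $\beta\ge1/2$ it remains to treat changes within $O(\log p)$ steps of an end. We consider three kinds of tails, with limits taken as $|x|\to\infty$.
\begin{itemize}
\item[(A)] $-\log f(x)/x^2\to\kappa\in(0,\infty]$.
\item[(B)] $-\log f(x)/|x|^\gamma\to\kappa\in(0,\infty)$ for some $\gamma\in(0,2)$.
\item[(C)] $-\log f(x)/\log|x|\to\nu+1$ for some $\nu\in(0,\infty)$.
\end{itemize}
For $1\le\lambda\le2$ put
\[
\K_\Delta(\lambda)=\log\int f_\Delta^\lambda f^{1-\lambda}\in[0,\infty],\qquad
\Gamma_\gamma(\lambda)=\max_{y\in\R}\{(\lambda-1)|y|^\gamma-\lambda|y-1|^\gamma\}.
\]
Thus $\K_\Delta(\lambda)/(\lambda-1)$ is a R\'enyi divergence, and $\Gamma_2(\lambda)=\lambda(\lambda-1)$. With $1/\infty=0$, define
\[
r_f(\beta)=\sup_{\Delta\ne0}\ \sup_{1<\lambda\le2}\frac{(\lambda\beta-1)_+\,\Delta^2}{\K_\Delta(\lambda)},
\qquad
r_\gamma(\beta)=\sup_{1<\lambda\le2}\frac{(\lambda\beta-1)_+}{\Gamma_\gamma(\lambda)}.
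\]
Under (A) the noise is sub-Gaussian, so $\K_\Delta(\lambda)\ge(\lambda-1)\mathrm{KL}(f_\Delta\|f)\ge c(\lambda-1)\Delta^2$. Hence $r_f(\beta)$ is finite.

\begin{thm}\label{t2}
Assume \eqref{cal} with $\beta\ge1/2$, and fix $k\in\{1,2\}$ and $\eta\in(0,1)$. Suppose that (A) or (B) holds, and define $\re$ by the corresponding line of \eqref{edge}.
\begin{enumerate}
\item (Lower Bound) If $\rho\le(1-\eta)(\rb\vee\re)$, then $\Risk(\rho,1)\to1$.
\item (Upper Bound) If $\rho\ge(1+\eta)(\rb\vee\re)$, then $\Risk(\rk,\rho,1)\to0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{t3}
Assume \eqref{cal} with $\beta\ge1/2$, and fix $k\in\{1,2\}$ and $\eta\in(0,1)$. Suppose that (C) holds.
\begin{enumerate}
\item (Lower Bound) If $\rho\le(1-\eta)\rb\vee p^{(2\beta-1)/\nu-\eta}$, then $\Risk(\rho,1)\to1$.
\item (Upper Bound) If $\rho\ge(1+\eta)\rb\vee p^{(2\beta-1)/\nu+\eta}$, then $\Risk(\rk,\rho,1)\to0$.
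\end{enumerate}
\end{thm}

For $\beta>1/2$ we obtain the following examples.
\begin{center}
\begin{tabular}{llll}
\hline
Noise & $\rb/\rG$ & $\re$ & The edge dominates if\\
\hline
$N(0,1)$ & $1$ & $\sqrt{2r_2(\beta)\log p}$ & never\\
Laplace, $\frac12e^{-|x|}$ & $1$ & $(2\beta-1)\log p$ & $a<1-\beta$\\
Logistic & $\sqrt3$ & $(2\beta-1)\log p$ & $a<1-\beta$\\
Student $t_\nu$ & $\sqrt{(\nu+3)/(\nu+1)}$ & $p^{(2\beta-1)/\nu+o(1)}$ & $a<1-\beta+2(2\beta-1)/\nu$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The Type I error of $\rk$ is the same for all continuous noise laws, even if the law varies between rows. The upper bounds also hold when each row has its own unknown scale, with jumps measured in units of that scale.
\end{remark}

\begin{remark}
Under (C), the boundary is determined only up to a factor $p^{o(1)}$, unless $\rb$ exceeds $p^{(2\beta-1)/\nu}$ by a power of $p$. For $\beta\ge1/2$ we do not evaluate the edge radius outside (A)--(C).
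\end{remark}

\section{Connections to related works}\label{sec:conn}

\subsection{Related literature in distribution-free detection}

The classical result that adaptive rank tests can recover the full Fisher information is due to \cite{h62}. Scans based on ranks and permutations were studied by \cite{actw}, and a rank version of higher criticism by \cite{sca}. Here one test must be efficient for small shifts of long segments and also for large shifts of short ones. For the latter we search over finite partitions, in the spirit of \cite{hoef}.

\subsection{Connection to \cite{xg}}

If $1-2\beta<a<1-\beta$, elementary calculus shows that
\[
\frac{\rG^2}{\log p}\to\sup_{1<\lambda\le2}\frac{2(\lambda\beta-1+a)}{\lambda(\lambda-1)}.
\]
If $a\ge1-\beta$, the left side is at least $2\beta$. In both cases we get
\begin{equation}\label{var}
\liminf \rG^2/\log p>2r_2(\beta)\ge0\qquad\text{for }\beta\ge1/2.
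\end{equation}
Standard Gaussian noise has $J=1$ and $r_f=2r_2$. So \eqref{var} explains why no edge phase is seen in that case, and \eqref{main} reduces to $\rG$.

Theorems 2.1 and 2.2 of \cite{xg} perturb $\beta$ by a fixed amount. This moves their radius to a factor at least $1+\eta$ above $\rG$, or at least as far below it, for some $\eta>0$. Their theorems therefore follow from Theorems \ref{t1} and \ref{t2}. Moreover, knowing that the noise is Gaussian brings no first-order gain.

\subsection{Connection to the Ingster--Donoho--Jin boundary}

A change at $t^*=1$ is a sparse mixture problem in one column \citep{ing}. Accordingly, $r_\gamma$ is the constant found by \cite{dj} for generalized Gaussian noise. It equals $2\beta-1$ for $\gamma\le1$, and for $\gamma>1$,
\[
r_\gamma(\beta)=\begin{cases}
(2^{1/(\gamma-1)}-1)^{\gamma-1}(\beta-1/2) & 1/2\le\beta\le1-2^{-\gamma/(\gamma-1)},\\
(1-(1-\beta)^{1/\gamma})^\gamma & 1-2^{-\gamma/(\gamma-1)}<\beta<1.
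\end{cases}
\]
Under (B), our result shows that no other location near the edge is harder. Under (A), the supremum over $\Delta$ in $r_f$ ranges over all locations $t^*\asymp\log p$. For a single $\Delta$, the calculation is of the large deviation type developed by \cite{caiwu} and \cite{kot}.

The edge can dominate under (A) too. Take $(1-\alpha)N(0,1)+\alpha N(0,v)$ with $v>1$. Lemma \ref{l:tail} gives $r_f(\beta)\ge2v\,r_2(\beta)$ for every $\alpha>0$, while $J\to1$ as $\alpha\to0$. So if $\beta>1/2$ and $a$ is small, arbitrarily slight contamination raises the boundary by a factor bounded away from one.

For polynomial tails and equal shifts, \cite{ay} showed that scan tests improve on threshold tests. Our alternative allows unequal shifts. Spreading them over an interval removes this advantage.

\section{Overview of calculations}\label{sec:over}

\subsection{Upper bound}\label{sec:test}

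Let $\hat U_{ji}$ be the rank of $X_{ji}$ in its row, divided by $n$. Put $n_0=\lceil(\log n)^{20}\rceil$. The test $\rk$ rejects if either of the following two tests does. The constants are chosen for the proofs and are not tuned for practice.

\paragraph{The bulk test.}
Define unit vectors $v_t\in\R^n$ by
\[
v_{ti}=\sqrt{\frac{t(n-t)}n}\left(\frac{\one\{i\le t\}}{t}-\frac{\one\{i>t\}}{n-t}\right).
\]
Then $v_t^\top v_{t'}=e^{-|\tau_t-\tau_{t'}|}$, where $\tau_t=\frac12\log\frac t{n-t}$. Let $\T_{\rm bulk}$ be a maximal set of integers in $[n_0,n-n_0]$ whose values $\tau_t$ are at least $1/\log p$ apart. This is a geometric grid like those of \cite{lgs} and \cite{xg}. It has at most $1+\log n\log p$ points.

Fix polynomials $\varphi_1,\varphi_2,\dots$ forming a dense subset of $\{\varphi\in L^2[0,1]:\int\varphi=0,\int\varphi^2=1\}$. Let $\mathcal P_p$ contain those among the first $p$ for which $|\varphi|,|\varphi'|,|\varphi''|\le p$ on $[0,1]$. Let $\varphi_0(u)=\sqrt{12}(u-1/2)$ be the Wilcoxon score, and put
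\[
V_{jt}(\varphi)=\sum_{i=1}^n v_{ti}\varphi(\hat U_{ji}),\qquad
Y_{jt}(\varphi)=\begin{cases}V_{jt}(\varphi)&\text{if }|V_{jt}(\varphi_0)|\le\log n,\\ V_{jt}(\varphi_0)&\text{otherwise.}\end{cases}
\]
The second case is needed because a non-monotone score can miss a large jump.

We combine rows with a mixture likelihood ratio, as in \cite{syz}. Let $\ell_\sigma(y)=e^{\sigma y-\sigma^2/2}$ if $k=1$, and $\ell_\sigma(y)=e^{-\sigma^2/2}\cosh(\sigma y)$ if $k=2$. Put
\[
G(y)=1-\e+\e\ell_\sigma(y),\qquad T_{\e,\sigma}(y_1,\dots,y_p)=\sum_j\log G(y_j),\qquad D(\e,\sigma)=p\,\E[G(Z)\log G(Z)].
\]
For $1\le l\le p$, choose $\sigma_l$ with $D(l/p,\sigma_l)=(1+2/\log p)L$. The bulk test rejects if
\begin{equation}\label{bulktest}
\max_{t\in\T_{\rm bulk}}\ \max_{\varphi\in\mathcal P_p}\ \max_{l\le p}\ T_{l/p,\sigma_l}\big(Y_{1t}(\varphi),\dots,Y_{pt}(\varphi)\big)>(1+1/\log p)L.
\end{equation}

\paragraph{The edge test.}
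Let $\T_{\rm edge}=\{\lceil(1+1/\log p)^i\rceil:i\ge0\}\cap[1,n_0]$. List the step functions on $[0,1]$ with dyadic jump points and rational values as $\zeta_1,\zeta_2,\dots$. Allowing repetitions, we arrange that $\zeta_l$ has at most $l$ jumps. For $t\in\T_{\rm edge}$, let $\mathcal A_t$ consist of the following subsets of $[0,1]^t$:
\begin{align}
&\Big\{\sum_{i\le t}\zeta_l(u_i)>x\sqrt t\Big\}, && l\le p,\quad x\in\mathbb Z\cap[-p,p],\label{kind1}\\
&\Big\{\min_{i\le t}u_i>w\Big\},\quad \Big\{\max_{i\le t}u_i\le w\Big\}, && w\in p^{-2}\mathbb Z\cap[-1,2].\label{kind2}
\end{align}
Let $N_A$ be the number of rows with $(\hat U_{j1},\dots,\hat U_{jt})\in A$. The edge test rejects if
\[
\max_{t\in\T_{\rm edge}}\ \max_{A\in\mathcal A_t}\Big(\sqrt{N_A}-\sqrt{p\vol A}\Big)>\log p
\]
for the data or for the data with the columns reversed. This is a Hellinger form of the statistic of \cite{bj}.

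\subsection{Lower bound}

The edge bounds use one location and a fractional moment of the likelihood ratio. The bulk bound uses a uniform prior on many locations, as do \cite{cw} and \cite{xg}.

The new difficulty in the bulk is that a sparse mixture is sensitive to events of probability $p^{-c}$. We therefore need a Gaussian approximation to the likelihood ratio of a row that is accurate beyond every power of $p$. Local asymptotic normality, under finite Fisher information alone, gives no rate.

We resolve this by choosing the jump sizes to suit $f$. Lemma \ref{l:scales} uses the maximal function to show that the approximation error $e(\Delta)$ at jump size $\Delta$ satisfies $\int_0^\infty e(\Delta)\,d\Delta/\Delta\le CJ$. There are of order $\log n$ available scales, so most have error $O(1/\log n)$. The prior uses only those.

\appendix
\section{Proofs}

\noindent\textbf{Organization of the proofs.} Appendices \ref{a:lb1} and \ref{a:lb2} prove the lower bounds. Appendices \ref{a:ub1}--\ref{a:ub3} prove the three upper bounds together. The lemmas are in Appendix \ref{a:lem}.

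Inequalities are asserted for large $p$. Call a quantity \emph{negligible} if it is $O((\log n)^{-c})$ for some $c>0$. Since $\log n=\exp(p^{a+o(1)})$, it stays negligible when multiplied by any power of $p$. We also use
\begin{equation}\label{size}
p^{-1}\le\rG^2\le C(\log p+Lp^{\beta-1}).
\end{equation}
The alternatives shrink as $\rho$ grows, so we may always take $\rho$ equal to the stated threshold.

\subsection{Lower Bound for Theorem \ref{t1}}\label{a:lb1}

Put $\rho=(1-\eta)\rb$, $b=\log n=e^L$ and $\e=(1+1/\log p)s/p$.

\paragraph{The prior.}
The intervals $[b^{-2i-1},b^{-2i}]$, $1\le i\le b/(10L)$, are disjoint. Each has measure $L$ under $d\Delta/\Delta$. By Lemma \ref{l:scales}, at least half of them contain a point with $e(\Delta)\le C/b$. Choosing one point from each of these gives $\delta_1>\dots>\delta_K$ with
\[
K\ge\frac{e^L}{30L},\qquad e(\delta_i)\le\frac Cb,\qquad \frac{n^{-1/5}}{b}\le\delta_i\le b^{-2},\qquad \frac{\delta_{i+1}}{\delta_i}\le\frac1b .
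\]
Let $t_0=0$ and $t_i=\lceil(1+1/p)\rho^2/\delta_i^2\rceil$. For $i\ge1$ we have $\log n\le t_i\le\sqrt n$ and $\delta_i^2t_i(n-t_i)/n\ge\rho^2$.

Draw $i$ uniformly from $\{1,\dots,K\}$. Make each row non-null independently with probability $\e$. A non-null row has $\theta_{jt}=\delta_i\one\{t\le t_i\}$, multiplied by an independent uniform sign if $k=2$. The other rows are zero. By Chebyshev's inequality there are at least $s$ non-null rows with probability tending to one. In that event $\theta\in\Theta_k(\rho,s,m)$.

\paragraph{Reduction to independent blocks.}
Remove the shift from columns $1,\dots,t_{i-1}$. Since $\|\sqrt{f_\Delta}-\sqrt f\|_2^2\le J\Delta^2/4$, this moves each conditional law of $X$ by a squared Hellinger distance of at most
\[
pt_{i-1}J\delta_i^2/4\le Cp\rho^2/b^2\to0.
\]
Given $i$, the modified likelihood ratio $\Lambda_i$ against $\theta=0$ depends only on the columns in $(t_{i-1},t_i]$. So the $\Lambda_i$ are independent under $\P_0$. By the Neyman--Pearson lemma,
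\begin{equation}\label{np}
\Risk(\rho,m)\ge\E_0\Big[1\wedge\frac1K\sum_i\Lambda_i\Big]-o(1).
\end{equation}

\paragraph{One block.}
Let $\P_i$ have density $\Lambda_i$ with respect to $\P_0$. Apply Lemma \ref{l:lan} to each row of block $i$, with $\Delta=\delta_i$ and $d=t_i-t_{i-1}$. All estimates below are uniform in $i$. The parameter in that lemma satisfies $\sigma^2=(1+o(1))J\rho^2$, so $\sigma\le(1-\eta/2)\rG$.

The lemma gives independent variables $Y_1,\dots,Y_p$ such that
\[
\P_i\big(\log\Lambda_i\le T_{\e,\sigma}(Y)+1\big)\to1 .
\]
Under $\P_i$, each $Y_j$ is at negligible Kolmogorov distance from the law with density $G$ relative to $N(0,1)$. If the coordinates had exactly that law, Lemma \ref{l:gauss} would give $T_{\e,\sigma}$ a mean $D(\e,\sigma)\le(1-2c)L$ and a variance $o(L^2)$. Chebyshev's inequality and Lemma \ref{l:swap} therefore give
\[
\P_i\big(\Lambda_i\le e^{(1-c)L}\big)\to1.
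\]

Put $W=K^{-1}\sum_i\Lambda_i\one\{\Lambda_i\le e^{(1-c)L}\}$. Then $\E_0W\to1$, and by independence its null variance is at most $e^{(1-c)L}/K\to0$. Thus $W\to1$ in $\P_0$-probability, and the right side of \eqref{np} tends to one. \qed

\subsection{Lower Bound for Theorems \ref{t2} and \ref{t3}}\label{a:lb2}

Appendix \ref{a:lb1} applies with $m=1$ for every $\beta$, and covers $\rho\le(1-\eta)\rb$. By \eqref{var} this finishes the case $\beta=1/2$. It remains to treat the edge term when $\beta>1/2$.

Make each row non-null independently with probability $\e=2s/p$. In a non-null row, add $\Delta$ to the first $t$ entries if $\Delta>0$, and to the last $t$ entries if $\Delta<0$. In both cases the change has the direction required when $k=1$. Let $\ell$ be the likelihood ratio of a non-null row, averaged over $\Delta$ if $\Delta$ is random.

For $u\ge-1$ and $1<\lambda\le2$ we have $(\sqrt{1+u}-1)^2\le|u|^\lambda$. Also $\E_0|\ell-1|^\lambda\le2\E_0\ell^\lambda$. So the squared Hellinger distance between the two laws of $X$ is at most
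\begin{equation}\label{hell}
2p\e^\lambda\E_0\ell^\lambda .
\end{equation}
It suffices to make \eqref{hell} tend to zero while $\Delta^2t(n-t)/n\ge\rho^2$.

\subsubsection*{Case (A)}
We may assume $r_f(\beta)>0$. Choose $\Delta$, $\lambda$ and $r$ with
\[
(1-\eta)^2r_f(\beta)<r<(\lambda\beta-1)\Delta^2/\K_\Delta(\lambda),
\]
and take $t=\lceil r\Delta^{-2}\log p\rceil$. Then \eqref{hell} is $O(p^{1-\lambda\beta+r\K_\Delta(\lambda)/\Delta^2})\to0$.

\subsubsection*{Case (B)}
Take $t=1$ and $\Delta=(1-\eta/2)\re$. Choose $\lambda$ with $(1-\eta/2)^\gamma r_\gamma(\beta)\Gamma_\gamma(\lambda)<\lambda\beta-1$. By Lemma \ref{l:tail}, $\E_0\ell^\lambda\le p^{\lambda\beta-1-c}$, so \eqref{hell} tends to zero.

\subsubsection*{Case (C)}
Let $\rho=p^{(2\beta-1)/\nu-\eta}$. Decreasing $\eta$ if necessary, we may assume the exponent is positive. Take $t=1$ and $\lambda=2$, and draw $\Delta$ uniformly from $[2\rho,4\rho]$, independently for each row. The shifted entry then has a density $f_1\le1/(2\rho)$.

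On $|x|\le8\rho$ we have $1/f\le\rho^{\nu+1+o(1)}$, so this region contributes at most $\rho^{\nu+o(1)}$ to $\int f_1^2/f$. On $|x|>8\rho$ we have $f_1(x)\le\sup_{|y|\ge|x|/2}f(y)$, so $f_1^2/f\le C|x|^{-1-\nu/2}$. Hence \eqref{hell} is at most $p^{1-2\beta}\rho^{\nu+o(1)}\to0$. \qed

\subsection{Upper Bounds: the null and the bulk}\label{a:ub1}

\subsubsection*{Type I error}
For a standard Gaussian vector $Y$, $\E e^{T_{\e,\sigma}(Y)}=1$. By Markov's inequality and Lemmas \ref{l:swap} and \ref{l:rank}, the null probability of \eqref{bulktest} is at most
\[
(1+\log n\log p)\,p^2\big\{e^{-L-L/\log p}+Cp(\log n)^{-2}\big\}\to0.
\]

For the edge test put $U_{ji}=F(X_{ji}-\mu_j)$, where $\mu_j$ is the final value of row $j$ of $\theta$. Under the null these are independent and uniform. The Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{dkw}
\P\Big(\max_{j,i}|\hat U_{ji}-U_{ji}|\le2n^{-1/3}\Big)\ge1-2pe^{-2n^{1/3}}.
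\end{equation}
Membership in the sets \eqref{kind1} and \eqref{kind2} is decided by comparing coordinates with $O(p^2)$ cut points. The probability that one of the $2pn_0$ relevant $U_{ji}$ lies within $2n^{-1/3}$ of a cut point tends to zero. So we may replace $\hat U$ by $U$, which makes $N_A$ binomial with mean $p\vol A$.

Let $N$ be any sum of independent Bernoulli variables, with mean $M$. Chernoff's bound and the inequality $y\log(y/M)-y+M\ge(\sqrt y-\sqrt M)^2$ give
\begin{equation}\label{root}
\P(|\sqrt N-\sqrt M|\ge x)\le2e^{-x^2}.
\end{equation}
Since $|\T_{\rm edge}|\le CL\log p$, the edge test uses $p^{O(1)}$ sets. A union bound with $x=\log p$ shows that its Type I error tends to zero.

\subsubsection*{Type II error when $n_0\le t^*\le n-n_0$}
The function $\varphi_f=-(f'/f)\circ F^{-1}$ has mean zero and $L^2$ norm $\sqrt J$. By density we can fix one of the listed polynomials $\varphi$ and a number $b'$ with
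\[
\sqrt J/(1+\eta)<b'<\textstyle\int\varphi\varphi_f .
\]
For large $p$, $\varphi\in\mathcal P_p$. Choose $t\in\T_{\rm bulk}$ with $|\tau_t-\tau_{t^*}|\le1/\log p$. Lemma \ref{l:gauss} gives $\sigma_s\sim\rG$, so $\sigma_s\le b'\rho\le b'w_*|\Delta_j|$ for $j\in S$.

Let $Y'$ have independent coordinates, distributed as $N(\sigma_s,1)$ on $s$ rows of $S$ and as $N(0,1)$ elsewhere. Then $T_{s/p,\sigma_s}(Y')$ has mean $(1+2/\log p)L$. Its variance is at most $p\E[G(Z)\log^2G(Z)]\le L^2p^{-c}$. By Lemmas \ref{l:swap} and \ref{l:rank} and Chebyshev's inequality, \eqref{bulktest} fails with probability at most
\[
p^{-c}\log^2p+Cp(\log n)^{-2}\to0,
\]
uniformly over these alternatives.

\subsection{Upper Bounds: the edge when $\beta<1/2$}\label{a:ub2}

We begin with a reduction that is valid for every $\beta$. Take any sequence of alternatives with $t^*\wedge(n-t^*)<n_0$. It suffices to show that it has a subsequence along which the power tends to one.

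Reversing the columns if necessary, assume $t^*<n_0$. Reversal negates all the jumps, so they still share one sign when $k=1$. Let $t$ be the largest point of $\T_{\rm edge}$ not exceeding $t^*$. Then $t\sim t^*$ and
\begin{equation}\label{sig}
t\Delta_j^2\ge(1-o(1))\rho^2\quad(j\in S),\qquad U_{ji}=F(E_{ji}+\Delta_j)\quad(i\le t).
\end{equation}
The bound \eqref{dkw} still holds, because at most $n_0$ entries in each row are shifted.

Call a sequence of sets $A\subset[0,1]^t$ \emph{admissible} if it is of either of the following kinds.
\begin{itemize}
\item It has the form \eqref{kind1}, and the jump points of $\zeta_l$ lie in a fixed finite set.
\item It has the form \eqref{kind2} with any real $w\in(0,1)$, and $t\le p/2$.
\end{itemize}
Put $Q_j(A)=\P((U_{j1},\dots,U_{jt})\in A)$ and $q=\vol A$. We claim that the power tends to one if some admissible $A$ satisfies
\begin{equation}\label{crit}
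\Big(\sum_jQ_j(A)\Big)^{1/2}-\sqrt{pq}\ge3\log p .
\end{equation}

For the first kind, $f$ is bounded above everywhere and bounded below near the fixed quantiles. So each $U_{ji}$ lies within $2n^{-1/3}$ of a jump point with probability $O(n^{-1/3})$, and we may replace $\hat U$ by $U$. For the second kind, enlarge $A$ by moving $w$ to a grid value at distance between $p^{-2}$ and $2p^{-2}$. This adds at most $1/p$ to the volume. On the event in \eqref{dkw}, the new set contains the ranks of every row whose $U$-vector is in $A$. In both cases the claim follows from \eqref{root}.

Now let $\beta<1/2$. By \eqref{rG}, $s(\rho\wedge1)^k\ge c(\sqrt{pL}\wedge s)\ge p^{1/2+c}$. So \eqref{crit} follows once we show
\begin{equation}\label{gain}
\sum_j(Q_j(A)-q)\ge cs(\rho\wedge1)^k .
\end{equation}
Let $B=\sum_{i\le t}\sgn(u_i-1/2)$. In row $j$, the law of $B$ has density proportional to $e^{\omega_jB}$ relative to its null law. Here $\tanh\omega_j=\E\sgn(U_{j1}-1/2)$ has the sign of $\Delta_j$, and
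\begin{equation}\label{sign}
|\tanh\omega_j|\ge c(|\Delta_j|\wedge1).
\end{equation}
Hence $x_j=|\omega_j|\sqrt t\ge c(\rho\wedge1)$ for $j\in S$.

\subsubsection*{Case 1: $k=1$}
Suppose the jumps are positive; otherwise replace $B$ by $-B$. Take $A=\{B>0\}$, so $q\in[1/4,1/2]$. The odds of $A$ in row $j$ are
\[
\frac{\E_0[e^{\omega_jB};B>0]}{\E_0[e^{\omega_jB};B\le0]}\ge\frac{q+\omega_j\E_0B_+}{1-q}\ge\frac{q+cx_j}{1-q}.
\]
Thus $Q_j(A)-q\ge c(x_j\wedge1)$, which gives \eqref{gain}.

\subsubsection*{Case 2: $k=2$ and $t\ge2$}
Take $A=\{|B|>\sqrt t\}$. The null probabilities of $A^c$ and of $\{|B|\ge\sqrt{2t}\}$ are positive for each $t\ge2$ and have positive limits. They are therefore bounded below. The density of $|B|$ in row $j$ is proportional to $\cosh(\omega_jB)$, so the odds of $A$ are at least
\[
\frac{q+c\{\cosh(\sqrt2x_j)/\cosh(x_j)-1\}}{1-q}\ge\frac{q+c(x_j^2\wedge1)}{1-q}.
\]
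This gives \eqref{gain} for $A$. It then holds for one of the two admissible sets $\{\pm B>\sqrt t\}$.

\subsubsection*{Case 3: $k=2$ and $t=1$}
Put $H(x)=\sum_j\{F(x-\Delta_j)-F(x)\}$. Integration by parts gives
\[
\sqrt J\sup|H|\ge\int f'H=\frac12\sum_j\|f-f_{\Delta_j}\|_2^2\ge c\sum_j(\Delta_j^2\wedge1).
\]
The last step uses Plancherel's identity and the fact that the Fourier transform of $f$ is bounded away from zero near the origin. So \eqref{gain} holds for $\{u_1\le F(x)\}$ or $\{u_1>F(x)\}$, for some $x$. \qed

\subsection{Upper Bounds: the edge when $\beta\ge1/2$}\label{a:ub3}

We keep the reduction of Appendix \ref{a:ub2}, and first select rows with nearly equal jumps. The points $(\sgn\Delta_j,|\Delta_j|,t\Delta_j^2/\log p)$, $j\in S$, lie in the compact metrizable space $\{\pm1\}\times[0,\infty]^2$. Divide it into at most $\log p$ cells of vanishing diameter and take the fullest cell. Along a subsequence we obtain $S'\subset S$ with $|S'|\ge|S|/\log p$, on which the sign is constant and, uniformly,
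\[
|\Delta_j|\to\Delta\in[0,\infty],\qquad t\Delta_j^2/\log p\to r\in[0,\infty].
\]
We may assume that $t/\log p$ also converges in $[0,\infty]$. We treat positive jumps. Negative jumps are the mirror image, since $J$, $r_f$ and (A)--(C) are unchanged when $f$ is reflected. By \eqref{var} and \eqref{sig},
\begin{equation}\label{rJ}
rJ>2r_2(\beta)\ge0 .
\end{equation}

Let $Q=\min_{j\in S'}Q_j(A)$. It suffices to find an admissible $A$ with
\begin{equation}\label{star}
sQ\ge(\log p)^4(1+\sqrt{pq}).
\end{equation}
Indeed, $s\le2\sqrt p$, so \eqref{star} forces $q\le Q/(2\log p)$. Then
\[
\sum_j(Q_j(A)-q)\ge|S'|Q-|S|q\ge\frac{sQ}{2\log p}\ge\tfrac12(\log p)^3(1+\sqrt{pq}),
\]
which implies \eqref{crit}. In turn, \eqref{star} holds if
\begin{equation}\label{uv}
q\le p^{-u+o(1)},\qquad Q\ge p^{-v-o(1)},\qquad 1-\beta-v>\max\{0,(1-u)/2\}.
\end{equation}

The four cases below are exhaustive. Under the assumptions of Theorem \ref{t1} we have $t/\log p\to\infty$, so only the first two occur. These two use no tail condition.

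\subsubsection*{Case 1: $t(\Delta_j^2\wedge1)/\log p\to\infty$ uniformly on $S'$}
Take $A=\{B>\lceil2\sqrt{\log p}\rceil\sqrt t\}$. Hoeffding's inequality gives $q\le p^{-2}$. By \eqref{sign} and Chebyshev's inequality, $Q\to1$. So \eqref{uv} holds.

\subsubsection*{A common step for Cases 2 and 3}
In each case we construct an increasing affine function $W$ of a sum $\sum_{i\le t}\zeta_l(u_i)$, with slope $O(\sqrt{\log p/t})$. We also find a smooth function $\Gamma$ on $\R$ with $\Gamma(\lambda)>\lambda\beta-1$ on $[1,2]$. They satisfy, for every real $\lambda$,
\begin{equation}\label{mgf}
\frac{\log\E_0e^{\lambda W}}{\log p}\to\Gamma(\lambda),\qquad
\frac{\log\E_je^{\lambda W}}{\log p}\to\Gamma(\lambda+1)\quad\text{uniformly in }j\in S'.
\end{equation}
Here $\E_0$ refers to a null row and $\E_j$ to row $j$.

Given these, take $\lambda,u,v$ from Lemma \ref{l:leg} and a small $\delta>0$. Rounding $x$ in \eqref{kind1} moves the threshold for $W$ by $O(\sqrt{\log p})$. So there is an admissible set $A=\{W>(\Gamma'(\lambda)-\delta+o(1))\log p\}$. Markov's inequality gives $q\le p^{-u+2\delta+o(1)}$.

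For $Q$ we use the G\"artner--Ellis lower bound \citep[Theorem 2.3.6]{dz}. It states that if $(\log p)^{-1}\log\E e^{zW}\to\Gamma_1(z)$, with $\Gamma_1$ finite and differentiable on $\R$, then $W/\log p$ lies in any given neighborhood of $\Gamma_1'(z)$ with probability at least $p^{\Gamma_1(z)-z\Gamma_1'(z)-o(1)}$. Apply it to the row attaining $Q$, with $z=\lambda-1$. This gives $Q\ge p^{-v-o(1)}$. For small $\delta$, \eqref{uv} holds with $u-2\delta$ in place of $u$.

\subsubsection*{Case 2: $\Delta=0$ and $r<\infty$}
Fix a listed step function $\zeta$ with $\int\zeta=0$ and $b_\zeta=\int\zeta\varphi_f>0$, and put $J'=b_\zeta^2/\int\zeta^2$. By density and \eqref{rJ}, we can choose it so that $rJ'>2r_2(\beta)$. Let
\[
W=\frac{b_\zeta}{\int\zeta^2}\sqrt{\frac{r\log p}t}\,\sum_{i\le t}\zeta(u_i)-\frac{rJ'}2\log p,
\qquad \Gamma(\lambda)=\frac{rJ'}2\lambda(\lambda-1).
\]
We have $(f_h-f)/h\to-f'$ in $L^1$ as $h\to0$. So in row $j\in S'$, the variable $\zeta(U_{j1})$ has mean $(b_\zeta+o(1))\Delta_j$ and variance $\int\zeta^2+o(1)$. The function $\zeta$ is bounded and $\log p/t\to0$. A second-order expansion of its cumulant generating function now gives \eqref{mgf}.

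\subsubsection*{Case 3: $0<\Delta<\infty$ and $r<\infty$}
Here $t/\log p\to r/\Delta^2$. This case cannot occur under (C), or under (B) with $\beta>1/2$, because then $\rho^2/\log p\to\infty$. So either $\beta=1/2$, or (A) holds and $r>r_f(\beta)$. In both situations,
\begin{equation}\label{ren}
r\Delta^{-2}\K_\Delta(\lambda)>\lambda\beta-1\qquad(1\le\lambda\le2).
\end{equation}
Average the density of $F(E_{11}+\Delta)$ over each dyadic interval of length $2^{-d}$, and call the result $\pi_d$. It is positive. By Jensen's inequality, martingale convergence and Fatou's lemma, $\log\int\pi_d^\lambda$ increases to $\K_\Delta(\lambda)$ for $\lambda\in[1,2]$. These functions are continuous in $\lambda$. By compactness, there is a fixed $d$ for which
\[
\Gamma(\lambda)=r\Delta^{-2}\log\textstyle\int\pi_d^\lambda
\]
exceeds $\lambda\beta-1$ throughout $[1,2]$. Choose indices $l=l(p)\le p$ so that $\zeta_l$ is constant on these intervals and $\zeta_l\to\log\pi_d$ uniformly. Then $W=\sum_{i\le t}\zeta_l(u_i)$ satisfies \eqref{mgf}.

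\subsubsection*{Case 4: $\Delta=\infty$ and $t=O(\log p)$}
Let $\Delta_*=\min_{S'}\Delta_j$ and $A=\{\min_{i\le t}u_i>F(x)\}$. Then
\[
q=\bar F(x)^t,\qquad Q=\bar F(x-\Delta_*)^t.
\]
For $\gamma\le2$, \eqref{sig} gives $t\Delta_*^\gamma\ge(\sqrt t\Delta_*)^\gamma\ge(1-o(1))\rho^\gamma$.

First take $x=\Delta_*/2$, so that $Q=e^{-o(t)}=p^{-o(1)}$. This choice settles three situations.
\begin{itemize}
\item If $t\asymp\log p$, or if (A) holds with $\kappa=\infty$, then $q\le p^{-2}$ and \eqref{uv} holds.
\item Under (C), $q\le\bar F(x)\le p^{-(2\beta-1)-\nu\eta+o(1)}$, and \eqref{uv} holds.
\item Under (B) with $\beta=1/2$, $Q/\sqrt q\ge\exp(ct\Delta_*^\gamma)\ge\exp(c(\log p)^{\gamma/2})$. So \eqref{star} holds.
\end{itemize}

In the remaining situation $t=o(\log p)$, and either (B) holds with $\beta>1/2$, or (A) holds with $\kappa<\infty$. In the latter case put $\gamma=2$, and note that $\kappa r_f(\beta)\ge r_2(\beta)$ by Lemma \ref{l:tail}. The assumption on $\rho$, together with \eqref{var} if $\beta=1/2$, gives a constant $R>r_\gamma(\beta)$ with
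\[
\Delta_*\ge d_p:=\Big(\frac{R\log p}{\kappa t}\Big)^{1/\gamma}\to\infty .
\]
Apply Lemma \ref{l:leg} to $\Gamma=R\Gamma_\gamma$. By Lemma \ref{l:tail}, the resulting exponents are $u=Ry^\gamma$ and $v=R(y-1)^\gamma$ for some $y\ge1$. Take $x=yd_p$. Since $-\log\bar F(z)\sim\kappa z^\gamma$ as $z\to\infty$, we get $q=p^{-u+o(1)}$ and $Q\ge\bar F((y-1)d_p)^t=p^{-v+o(1)}$. This is \eqref{uv}, and the proofs of all three theorems are complete. \qed

\section{Technical Lemmas}\label{a:lem}

\begin{lemma}\label{l:gauss}
For $\e\in(0,1]$, $D(\e,\sigma)$ is continuous and nondecreasing in $\sigma\ge0$, and ranges from $0$ to $\infty$. Under \eqref{cal}, with $\e\sim p^{-\beta}$, the following hold.
\begin{enumerate}
\item For $\eta\in(0,1)$, $\limsup D(\e,(1-\eta)\rG)/L<1<\liminf D(\e,(1+\eta)\rG)/L$.
\item If $\sigma\le2\rG$ and $D(\e,\sigma)\le2L$, then $p\E[G(Z)\log^2G(Z)]\le L^2p^{-c}$.
\end{enumerate}
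\end{lemma}

\begin{proof}
The quantity $D/p$ is the Kullback--Leibler divergence of a Gaussian mixture from $N(0,1)$. The channel $y\mapsto ry+\sqrt{1-r^2}Z$ preserves $N(0,1)$ and replaces $\sigma$ by $r\sigma$. This gives monotonicity, and dominated convergence gives continuity. We have
\[
D=p\e\,\E\log G(\sigma+Z)+p(1-\e)\E\log G(Z).
\]
The bounds $G(y)\ge(\e/2)e^{\sigma y-\sigma^2/2}$, $G\ge1-\e$ and $\E\log G(Z)\le0$ then give
\begin{equation}\label{Dtwo}
p\e\{\sigma^2/2+\log(\e/2)-1\}\le D\le p\e\,\E\log\big(1+\e e^{\sigma^2/2+\sigma|Z|}\big).
\end{equation}
In particular $D\to\infty$ with $\sigma$. Also $D=p\,\E\,\Xi(\xi)$, where $\xi=\e(\ell_\sigma(Z)-1)$ and $\Xi(u)=(1+u)\log(1+u)-u$. For $\lambda\ge1$,
\begin{equation}\label{mom}
\E|\xi|^\lambda\le2\e^\lambda e^{\lambda(\lambda-1)\sigma^2/2}.
\end{equation}
By monotonicity, it suffices to prove Part 1 for small $\eta$.

\emph{Case $a<1-4\beta/3$.} Both values $\sigma=(1\pm\eta)\rG$ satisfy $\sigma^2\le(2\beta/3-c)\log p$. We have $\E\xi^2=\e^2\chi(\sigma)$, where $\chi(\sigma)=e^{\sigma^2}-1$ for $k=1$ and $\chi(\sigma)=\cosh(\sigma^2)-1$ for $k=2$.

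For a small fixed $\delta>0$, the ratio $\E|\xi|^{2+\delta}/\E\xi^2$ tends to zero. If $\sigma\ge1$, it is at most $C(\e e^{(3+\delta)\sigma^2/2})^\delta$ by \eqref{mom}. If $\sigma\le1$, it is at most $C\e^\delta$, because $\|\ell_\sigma(Z)-1\|_3\le C\sigma^k\le C\sqrt{\chi(\sigma)}$. Since $\Xi(u)=u^2/2+O(|u|^{2+\delta})$, we obtain
\[
D\sim p\e^2\chi(\sigma)/2\sim L\chi(\sigma)/\chi(\rG).
\]
The claim follows because $\chi(\sigma)/\sigma^2$ is increasing.

\emph{Case $1-4\beta/3\le a<1-\beta$.} Put $x=\sqrt{1-a}$, $y=\sqrt{1-a-\beta}$ and $\lambda=x/(x-y)\in(1,2]$. Then $1-\lambda\beta+\lambda(\lambda-1)(x-y)^2=a$. Since $\Xi(u)\le C|u|^\lambda$, \eqref{mom} gives $D\le p^{a-c}$ at $\sigma=(1-\eta)\rG$.

At $\sigma=(1+\eta)\rG$, the half-line $(x\sqrt{2\log p},\infty)$ has standard normal probability $p^{a-1+o(1)}$. Its mixture probability is at least $p^{-\beta-y^2+c}=p^{a-1+c}$. The divergence dominates the squared difference of the square roots of these probabilities. So $D\ge p^{a+c}/2$.

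\emph{Case $a\ge1-\beta$.} The bound at $(1+\eta)\rG$ follows from the left side of \eqref{Dtwo}. At $\sigma=(1-\eta)\rG$, put $z=(1-\eta)Lp^{\beta-1}\ge p^{-o(1)}$. Then $\log\e+\sigma^2/2\le z-2c\sigma^2$ for some $c>0$. Split the right side of \eqref{Dtwo} according to whether $|Z|\le c\sigma$. This gives
\[
D/(p\e)\le z+e^{-c\sigma^2}+C\sigma^2e^{-c^2\sigma^2/4}=z(1+o(1)),
\]
because $\sigma^2$ is at least a constant multiple of $\log p$. Part 1 is proved.

For Part 2, use $G\log^2G\le C(1+\log_+G)\,\Xi(G-1)$ and $|\log G(z)|\le1+\sigma|z|$. The region $|Z|\le\sigma+\log p$ contributes at most $C(1+\sigma^2+\sigma\log p)D$. By \eqref{size} this is at most $L^2p^{-c}$. After changing to the mixture law, the remaining region contributes at most $p\E[(1+\sigma^2+\sigma|Z|)^2;|Z|>\log p]=o(1)$.
\end{proof}

\begin{lemma}\label{l:swap}
Let $Y,Y'\in\R^p$ each have independent coordinates. Suppose that $\P(\langle Y_j\rangle\le y)\le\P(\langle Y_j'\rangle\le y)+\delta$ for all $j$ and $y$. Then $\P(T_{\e,\sigma}(Y)\le x)\le\P(T_{\e,\sigma}(Y')\le x)+p\delta$ for all $x$.
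\end{lemma}

\begin{proof}
With the other coordinates fixed, $\{T_{\e,\sigma}\le x\}$ is empty or of the form $\{\langle y_j\rangle\le y\}$. Replace the coordinates one at a time.
\end{proof}

\begin{lemma}\label{l:scales}
Let $g=\sqrt f$ and $g_\Delta=g(\cdot-\Delta)$, and put
\[
e(\Delta)=\frac1{\Delta^2}\int\Big\{\frac{|g_\Delta-g|^3}{g_\Delta\vee g}+(g_\Delta+g_{-\Delta}-2g)^2\Big\}.
\]
Then $\int_0^\infty e(\Delta)\,d\Delta/\Delta\le CJ$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We have $\|g'\|_2^2=J/4$. Let $M(x)$ be the supremum of the averages of $|g'|$ over intervals containing $x$. The Hardy--Littlewood inequality gives $\|M\|_2\le C\|g'\|_2$. If $g(y)\le g(x)$, then
\[
|g(x)-g(y)|\le g(x)\wedge|x-y|M(x).
\]
Order each pair of points so that $g(y)\le g(x)$. The first term of $e$ then contributes at most
\[
\iint_{g(y)\le g(x)}\frac{|g(x)-g(y)|^3}{g(x)|x-y|^3}\,dy\,dx
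\le2\int\!\!\int_0^\infty\frac{(g(x)\wedge hM(x))^3}{g(x)h^3}\,dh\,dx=3\|M\|_2^2 .
\]
By Plancherel's identity, the second term contributes
\[
C\int|\hat g(\omega)|^2\int_0^\infty\frac{\sin^4(\omega\Delta/2)}{\Delta^3}\,d\Delta\,d\omega=C'\|g'\|_2^2 .\qedhere
\]
\end{proof}

The next lemma is a quantitative form of the quadratic mean expansion of \cite{lecam}.

\begin{lemma}\label{l:lan}
Suppose that $\Delta>0$ and $e(\Delta)$ are negligible, and that $p^{-C}\le d\Delta^2\le p^C$. Put $\sigma^2=4d\|g_\Delta-g\|_2^2$, so that $\sigma^2\sim Jd\Delta^2$. Let
\[
W_\pm=\sum_{i\le d}\log\frac{f_{\pm\Delta}}f(X_i),\qquad Y=\frac{W_++\sigma^2/2}\sigma,
\]
where the $X_i$ are independent with density $f_{\iota\Delta}$ and $\iota\in\{-1,0,1\}$. Then $Y$ is at negligible Kolmogorov distance from $N(\iota\sigma,1)$. Outside an event of negligible probability, $W_--(-\sigma Y-\sigma^2/2)$ is negligible.
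\end{lemma}

\begin{proof}
Put $h^2=\|g_\Delta-g\|_2^2$. Since $g'\in L^2$, $h^2\sim J\Delta^2/4$. Let $\vartheta=\Delta^2e(\Delta)$, so that $d\vartheta$ is negligible. Let $\xi_\pm=g_{\pm\Delta}/g-1$ and $\Omega=\{|\xi_+|\vee|\xi_-|\le1/2\}$. Write $\E_\iota$ for expectation under $f_{\iota\Delta}$.

Where $|\xi_\pm|>1/2$ we have $|g_{\pm\Delta}-g|\ge(g_{\pm\Delta}\vee g)/3$. So $f+f_{\pm\Delta}$ has integral $O(\vartheta)$ over that set. Elsewhere $f_{\pm\Delta}\le9f/4$. Hence $\Omega^c$ has probability $O(\vartheta)$ under all three densities. We may therefore replace the summands of $W_\pm$ by
\[
w_\pm=2\log(1+\xi_\pm)\one_\Omega=(2\xi_\pm-\xi_\pm^2+O(|\xi_\pm|^3))\one_\Omega .
\]
We have $\E_0\xi_\pm=-h^2/2$ and $\E_0\xi_\pm^2=h^2$. Restricting these integrals to $\Omega$ changes them by $O(\vartheta)$. Also $\E_0[|\xi_\pm|^3;\Omega]=O(\vartheta)$. Since $f_{\pm\Delta}=(1+\xi_\pm)^2f$, it follows that
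\[
\E_0w_\pm=-2h^2+O(\vartheta),\qquad \E_{\pm1}w_\pm=2h^2+O(\vartheta).
\]
Under the same laws, $w_\pm$ has variance $4h^2+O(\vartheta+h^4)$ and third absolute moment $O(\vartheta)$. By the Berry--Esseen theorem, $W_\pm$ is at negligible Kolmogorov distance from $N(-\sigma^2/2,\sigma^2)$ if $\iota=0$, and from $N(\sigma^2/2,\sigma^2)$ if $\iota=\pm1$. This proves the first claim for $\iota=0,1$.

Next, $\E_0(\xi_++\xi_-)^2\le\vartheta$, so $\E_\iota(w_++w_-)^2=O(\vartheta)$ for each $\iota$. By the Cauchy--Schwarz inequality,
\[
\E_\iota(w_++w_-)=-4h^2+O(\vartheta+h\sqrt\vartheta).
\]
So the truncated version of $W_++W_-+\sigma^2$ has negligible mean and variance. Chebyshev's inequality gives the second claim. Combined with the approximation to $W_-$, it gives the first claim for $\iota=-1$.
\end{proof}

The next proof uses the projection method of \cite{h68}.

\begin{lemma}\label{l:rank}
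Let $t\in\T_{\rm bulk}$.
\begin{enumerate}
\item In a constant row, $Y_{jt}(\varphi)$ is within Kolmogorov distance $C(\log n)^{-2}$ of $N(0,1)$, uniformly over $\varphi\in\mathcal P_p$.
\item Fix a listed polynomial $\varphi$ and $0<b'<\int\varphi\varphi_f$. Let row $j$ have a jump $\Delta$, positive if $k=1$, at a time $t^*\in[n_0,n-n_0]$ with $|\tau_t-\tau_{t^*}|\le1/\log p$. If $0\le\sigma\le b'w_*|\Delta|\wedge\frac12\log n$, then for all $y$,
\[
\P(\langle Y_{jt}(\varphi)\rangle\le y)\le\P(\langle\sigma+Z\rangle\le y)+C(\log n)^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the indices $j,t$ and assume $\mu_j=0$. A constant row is the case $\Delta=0$. Let $F_i$ be the distribution function of $X_i$, and put $H=n^{-1}\sum_iF_i$. Let $M$ bound $|\varphi|$, $|\varphi'|$ and $|\varphi''|$. We first show that $\tilde V=\sum_iv_i\varphi(H(X_i))$ satisfies
\begin{equation}\label{lin}
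\E|V(\varphi)-\tilde V|\le CM\big(n^{-1/2}+\|f_\Delta-f\|_1\big).
\end{equation}
We have $\E(\hat U_i-H(X_i))^2\le C/n$ and $\sum|v_i|\le\sqrt n$. So by Taylor's theorem, up to an $L^1$ error $CMn^{-1/2}$, the difference $V(\varphi)-\tilde V$ equals
\[
\frac1n\sum_{i,l}v_iK_l(X_i,X_l),\qquad K_l(x,z)=\varphi'(H(x))\big(\one\{z\le x\}-F_l(x)\big).
\]
Put $K_{il}(z)=\int K_l(x,z)\,dF_i(x)$. For $i\ne l$, the variable $K_l(X_i,X_l)-K_{il}(X_l)$ has conditional mean zero given either argument. Such terms are uncorrelated across distinct unordered pairs. Their weighted sum, including the diagonal terms, therefore has $L^2$ norm at most $CMn^{-1/2}$.

What remains is the average over $l$ of the independent centered variables $\sum_iv_iK_{il}(X_l)$. Since $\sum v_i=0$, each is bounded by $M\sqrt n\|f_\Delta-f\|_1$. This proves \eqref{lin}. Also, because $\sum_{i\le t^*}v_i=w_*v_t^\top v_{t^*}$,
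\begin{equation}\label{mean}
\E\tilde V=e^{-|\tau_t-\tau_{t^*}|}\,w_*\int\varphi(H)(f_\Delta-f).
\end{equation}

\emph{Small jumps: $w_*|\Delta|\le(\log n)^2$.} Since $w_*^2\ge n_0/2$, we have $|\Delta|\le2(\log n)^{-8}$. Both $\|f_\Delta-f\|_1$ and $\sup|H-F|$ are $O(|\Delta|)$, so $\tilde V$ has variance $1+O(M^2|\Delta|)$. Its summands are independent and bounded by $Mn_0^{-1/2}$. The Berry--Esseen theorem and \eqref{lin} put $V(\varphi)$ within Kolmogorov distance $C(\log n)^{-2}$ of $N(\E\tilde V,1)$. This also holds for $\varphi_0$.

If $\Delta=0$, both means vanish. Then $\P(|V(\varphi_0)|>\log n)\le C(\log n)^{-2}$, and Part 1 follows.

In Part 2 we may assume $y<\log n$, since otherwise the right side is at least one. Then $\langle Y\rangle\le y$ implies either $\langle V(\varphi)\rangle\le y$, or $k=1$ and $V(\varphi_0)<-\log n$. By \eqref{mean} and the $L^1$ differentiability of $f_\Delta$, we have $\E\tilde V=(\int\varphi\varphi_f+o(1))w_*\Delta$. So $\langle\E\tilde V\rangle\ge\sigma$, which bounds the probability of the first event. For the Wilcoxon score, direct integration gives
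\begin{equation}\label{wil}
\int\varphi_0(H)(f_\Delta-f)=\sqrt{12}\,\{\P(E_{11}-E_{12}\le\Delta)-1/2\}.
\end{equation}
This has the sign of $\Delta$, so the second event has probability $O((\log n)^{-2})$.

\emph{Large jumps: $w_*|\Delta|>(\log n)^2$.} The quantity \eqref{wil} has absolute value at least $c(|\Delta|\wedge1)$. So for $\varphi_0$, \eqref{mean} gives $\sgn(\Delta)\E\tilde V\ge c(\log n)^2$. By \eqref{lin}, $\E|V(\varphi_0)-\E\tilde V|\le C$. Markov's inequality shows that $\sgn(\Delta)V(\varphi_0)>\log n$ with probability at least $1-C(\log n)^{-2}$. On that event $\langle Y\rangle>\log n>y$.
\end{proof}

\begin{lemma}\label{l:leg}
Let $\Gamma$ be continuously differentiable on $[1,2]$, with $\Gamma(\lambda)>\lambda\beta-1$ there. Then for some $\lambda\in[1,2]$, the numbers
\[
u=\lambda\Gamma'(\lambda)-\Gamma(\lambda),\qquad v=(\lambda-1)\Gamma'(\lambda)-\Gamma(\lambda)
\]
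satisfy $1-\beta-v>\max\{0,(1-u)/2\}$.
\end{lemma}

\begin{proof}
Let $\lambda$ minimize $1-\lambda\beta+\Gamma(\lambda)$ on $[1,2]$, with minimum value $z>0$. Then $\Gamma'(\lambda)\le\beta$ if $\lambda>1$, and $\Gamma'(\lambda)\ge\beta$ if $\lambda<2$. Hence
\begin{align*}
1-\beta-v&=z+(\lambda-1)(\beta-\Gamma'(\lambda))\ge z,\\
2(1-\beta-v)-(1-u)&=z+(2-\lambda)(\Gamma'(\lambda)-\beta)\ge z.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:tail}
Let $0<\gamma\le2$.
\begin{enumerate}
\item $\Gamma_\gamma$ is continuously differentiable on $[1,2]$. For each $\lambda$ there is $y\ge1$ with
\[
\lambda\Gamma_\gamma'(\lambda)-\Gamma_\gamma(\lambda)=y^\gamma,\qquad(\lambda-1)\Gamma_\gamma'(\lambda)-\Gamma_\gamma(\lambda)=(y-1)^\gamma.
\]
\item Suppose $-\log f(x)\sim\kappa|x|^\gamma$ with $0<\kappa<\infty$. Then $\K_\Delta(\lambda)\le(\kappa\Gamma_\gamma(\lambda)+o(1))\Delta^\gamma$ as $\Delta\to\infty$. In particular, if $\gamma=2$ then $\kappa r_f(\beta)\ge r_2(\beta)$.
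\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma\le1$, the maximum defining $\Gamma_\gamma$ is attained at $y=1$, because $|y|^\gamma\le1+|y-1|^\gamma$. If $\gamma>1$, differentiation shows that it is attained at $y=\{1-(1-1/\lambda)^{1/(\gamma-1)}\}^{-1}\ge1$. The maximizer is continuous in $\lambda$, so the envelope theorem gives $\Gamma_\gamma'(\lambda)=y^\gamma-(y-1)^\gamma$. Part 1 follows.

For each $\delta>0$ there is $C_\delta$ with $\big|\log f(x)+\kappa|x|^\gamma\big|\le\delta|x|^\gamma+C_\delta$ on $\R$. Put
\[
\Psi_\delta(y)=(\lambda-1)(\kappa+\delta)|y|^\gamma-\lambda(\kappa-\delta)|y-1|^\gamma .
\]
Uniformly over small $\delta$, $\Psi_\delta(y)\le C-c|y|^\gamma$. So $e^{\Psi_\delta}$ is integrable, and $\max\Psi_\delta\to\kappa\Gamma_\gamma(\lambda)$ as $\delta\to0$. For $\Delta\ge1$, the substitution $x=\Delta y$ gives
\[
e^{\K_\Delta(\lambda)}\le e^{3C_\delta}\Delta\int e^{\Delta^\gamma\Psi_\delta}\le e^{3C_\delta}\Delta\,e^{(\Delta^\gamma-1)\max\Psi_\delta}\int e^{\Psi_\delta}.
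\]
Take logarithms, divide by $\Delta^\gamma$, and let $\Delta\to\infty$ and then $\delta\to0$.
\end{proof}

\end{document}
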